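# Efficient Inference for the Location of a Change Point in High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**: This article determines how accurately a mean change in high-dimensional independent data can be located when the shift vector is unknown. For Gaussian white noise, we show that the problem is asymptotically as hard as locating a univariate change of known size $\kappa$, where $\kappa$ is an explicit functional of the empirical distribution of the entries of the shift. The result holds for every shift whose information exceeds a power of $\log p$, with no assumption on its sparsity or shape. For weak shifts, $\kappa^2$ is a weighted sum, over all orders $q$, of the squared signal-to-noise ratios of the $L_q$-norm based U-statistics. We then construct one estimator, from U-statistics of a growing number of orders, that attains the bound including its constant. Its limiting distribution is pivotal and yields a confidence interval. The convergence rate and the interval remain valid for non-Gaussian data with four moments and dependent components.

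## 1 Introduction

The accuracy with which a univariate change point can be estimated is well understood. For a small Gaussian mean shift of standardized size $\kappa$, the maximum likelihood estimator has asymptotic variance $26/\kappa^4$, and the smallest possible value is $16\zeta(3)/\kappa^4\approx19.23/\kappa^4$; see Ibragimov and Has'minskii (1981), Yao (1987) and Rubin and Song (1995). This paper finds the counterpart of this bound when the dimension $p$ diverges and may be far larger than the sample size $n$.

Existing high-dimensional theory treats particular kinds of shifts. Bai (2010) and Bhattacharjee et al. (2019) derived the limiting distribution of the least squares estimator for strong signals, and Kaul et al. (2021) studied a plug-in estimator for sparse signals. In these settings the shift can be estimated consistently. Wang and Shao (2023) obtained a limiting distribution for weak dense shifts using a second-order U-statistic. Wang and Samworth (2018) and Pilliat et al. (2023) gave localization rates under sparsity. The closest work is Reale et al. (2026), who studied the worst case over Gaussian models with given sparsity and shift norm. They found the sharp exponent of the probability of missing the exact date and, when exact recovery fails, the minimax error up to subpolynomial factors.

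These results do not say what the best accuracy is for a given shift, or whether one procedure can reach it for all shifts. Our starting point is Zhang, Wang and Shao (2022), hereafter ZWS. Building on He et al. (2021), they introduced a change-point statistic for each even order $q$ and proved that the corresponding processes are asymptotically independent. Their adaptive procedure uses the most significant order. For estimation they proved a rate when $q=2$ and left larger $q$ open. Independence suggests, however, that the information in different orders should be added. We show that this is so, and that no information is left once all orders have been used.

The paper makes three contributions. First, we define an effective jump size $\kappa$ for an arbitrary shift. We prove a nonasymptotic bound showing that, for procedures that treat the components symmetrically, the data are locally no more informative than a univariate series with jump $\kappa$. Second, we construct an estimator that attains this bound without knowing the shift, its sparsity or the noise level. This includes the regime in which the direction of the shift cannot be estimated consistently. Third, we show that the convergence rate and the confidence interval need only moment conditions. To our knowledge, an attainable efficiency bound for general shifts has not been available before, even for Gaussian data.

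Several ingredients come from earlier work. The functional behind $\kappa$ belongs to the compound decision theory of Robbins (1951), and empirical Bayes directions were used for classification by Greenshtein and Park (2009). Reale et al. (2026) also obtained lower bounds by setting aside the observations on which two dates disagree. Lemma 6.2 compares the separable and permutation-invariant oracles. Such comparisons are due to Greenshtein and Ritov (2009), Han and Niles-Weed (2024) and Liang and Han (2025), and we include a short proof of the form we need. Projection after sample splitting follows Wang and Samworth (2018). Unbiased estimation of an approximating polynomial follows Lepski et al. (1999) and Cai and Low (2011).

Section 2 defines the effective jump size and states the efficiency bound. Section 3 presents the estimator and its limit theory. Section 4 evaluates the bound and compares it with earlier results, and Section 5 concludes. All proofs are in the supplement.

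## 2 Effective Jump Size and Theoretical Properties

We observe
$$X_t=\mu+\Delta\,\mathbf 1(t>k^*)+Z_t\in\mathbb R^p,\qquad t=1,\dots,n,$$
where the $Z_t$ are i.i.d. with mean 0 and covariance $\Sigma$. Put
$$\sigma^2=\max_j\Sigma_{jj},\qquad N=\frac{k^*(n-k^*)}{n},\qquad \theta=\frac{\sqrt N\,\Delta}{\sigma},\qquad L=\log p .$$
All parameters may depend on $n$, and limits are taken as $n\wedge p\to\infty$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $g$ for a standard normal variable and $\phi$ for its density. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. For a permutation $\pi$, the vector $\Delta^\pi$ has entries $\Delta_{\pi(j)}$. The constant $C$ may change from line to line.

### 2.1 Effective Jump Size

Let $\Theta$ be a uniformly chosen entry of $\theta$, independent of $g$, and let $Y=\Theta+g$. Define
$$\psi_\theta(y)=E(\Theta\mid Y=y)=\frac{\sum_j\theta_j\phi(y-\theta_j)}{\sum_j\phi(y-\theta_j)},\qquad \mathcal I(\theta)=p\,E\psi_\theta(Y)^2,\qquad \kappa^2=\frac{\mathcal I(\theta)}{N}.$$
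We call $\mathcal I=\mathcal I(\theta)$ the information and $\kappa$ the effective jump size. Since conditional expectation is an $L_2$ projection,
$$\mathcal I(\theta)=\max_\psi\sum_{j}E\{2\theta_j\psi(\theta_j+g)-\psi(\theta_j+g)^2\}=\|\theta\|^2-\min_\psi\sum_jE\{\psi(\theta_j+g)-\theta_j\}^2. \tag{1}$$
Thus $\kappa\le\|\Delta\|/\sigma$. The ratio of the two sides can be polynomially small in $p$.

### 2.2 Efficiency Bound

In this subsection $Z_t\sim N(0,\sigma^2I_p)$. We compute $N,\theta,\kappa$ at a reference location $k^*$ and consider competing locations $k$ with $|k-k^*|\le H$. Two experiments are compared.

- $\mathbb P_k$ is the law of the data when the change is at $k$, the shift is $\Delta^\pi$ for a uniformly random $\pi$, and $\mu=-(1-k^*/n)\Delta^\pi$.
- $\mathbb Q_k$ is the law of independent scalars $y_t\sim N(\kappa\mathbf 1(t>k),1)$, for $k^*-H<t\le k^*+H$.

**Theorem 2.1.** *There is a universal constant $C$ such that the following hold for all $p\ge8$, all $\Delta\in\mathbb R^p$ and all integers $1\le H<k^*\wedge(n-k^*)$.*

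1. *If $\mathcal I\ge L^8$, there is a Markov kernel $\mathcal K$, not depending on $k$, with*
$$\max_k\mathrm{TV}(\mathbb P_k,\mathcal K\mathbb Q_k)\le C\,(H\kappa^2/L)^{1/2}.$$
2. *For every value of $\mathcal I$, $\ \max_{k,k'}\mathrm{TV}(\mathbb P_k,\mathbb P_{k'})\le C\{H(\mathcal I+L^4)/N\}^{1/2}$.*

The relevant scale is $H\asymp\kappa^{-2}$. On this scale, part 1 says that the whole data matrix can be simulated from the univariate series with vanishing error. Every lower bound for a bounded loss in the univariate problem therefore carries over.

We state the consequence for squared error. Let $W$ be a two-sided standard Brownian motion and $\Lambda(u)=\exp\{W(u)-|u|/2\}$. Define
$$\xi_0=\operatorname*{argmax}_{u\in\mathbb R}\Lambda(u),\qquad \eta_0=\frac{\int u\Lambda(u)\,du}{\int\Lambda(u)\,du}.$$
For $\omega>0$, define $\xi_\omega$ and $\eta_\omega$ in the same way, with $u$ restricted to $\omega\mathbb Z$ and sums in place of integrals. It is known that $E\xi_0^2=26$ and $E\eta_0^2=16\zeta(3)$ (Rubin and Song, 1995). For any real-valued, possibly randomized, estimator $\check k$, let
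$$\mathcal R_c(\check k)=\sup_{\mu,\ \pi,\ |k-k^*|\le c/\kappa^2}E_{\mu,\Delta^\pi,k}\min\{\kappa^4(\check k-k)^2,\,4c^2\}.$$

**Theorem 2.2.** *If $\mathcal I\ge L^8$ and $\kappa^2\to\omega\in[0,\infty)$, then every sequence of estimators satisfies*
$$\lim_{c\to\infty}\liminf_{n}\mathcal R_c(\check k)\ge E\eta_\omega^2 .$$

**Remark 2.1.** Suppose an estimator is unchanged when the components are relabeled or a constant vector is added to the data. The least squares estimator and the estimators of ZWS have this property. The supremum over $\mu$ and $\pi$ can then be dropped, so Theorem 2.2 is a bound at each individual $\Delta$. It applies even to estimators that know $\sigma$ and the unordered entries of $\Delta$.

## 3 Change-point Estimation

The definition of $\kappa$ suggests projecting the data on a vector with entries $\psi_\theta(\theta_j+g_j)$. Two difficulties arise: $\psi_\theta$ is unknown, and the noise need not be Gaussian. U-statistics resolve both. Their linear combinations can imitate any polynomial of a Gaussian variable, and their first two moments depend only on $\Delta$ and $\Sigma$.

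### 3.1 U-statistics and Projection

Let $M=\lceil L\log L\rceil$ and $\bar q=M^4$. A *window* is a pair of integers $(a,m)$ with $3m\le a\le n-4m$. It divides the sample into a core $I_0=(a,a+m]$ and three pairs of blocks:
$$I_1^-=(a-m,a],\qquad I_2^-=(a-2m,a-m],\qquad I_3^-=[1,a-2m],$$
$$I_1^+=(a+m,a+2m],\qquad I_2^+=(a+2m,a+3m],\qquad I_3^+=(a+3m,n].$$
For each window we perform three steps.

*Step 1 (ranking).* Pair the observations in $I_2^+$ with those in $I_2^-$ and take differences. Split the differences into $\lceil16L\rceil$ batches of equal size, discarding any remainder. Let $\check\Delta_j$ be the median of the batch means in component $j$. Rank the components by decreasing $|\check\Delta_j|$. For $0\le i\le\log_2p$, let $G_i$ contain the components with rank in $[2^i,2^{i+1})$.

*Step 2 (U-statistics).* For $1\le q\le\bar q$, let $T_{q,j}$ be the average of
$$(X_{t_1,j}-X_{s_1,j})\cdots(X_{t_q,j}-X_{s_q,j})$$
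over distinct $s_1,\dots,s_q\in I_3^-$ and distinct $t_1,\dots,t_q\in I_3^+$. Set $T_{0,j}=1$. For even $q$, $\sum_jT_{q,j}$ is the two-sample statistic of ZWS. Let $\mathcal V\subset\mathbb R^p$ be the span of the vectors $(T_{q,j}\mathbf 1(j\in G_i))_{j\le p}$ over all $q$ and $i$. Its dimension is at most
$$D=(\bar q+1)(1+\log_2p).$$

*Step 3 (weights).* Let the columns of $A$ be a basis of $\mathcal V$, and put $V_t=A^TX_t$. Let $\bar V_\pm$ be the mean of $V_t$ on $I_1^\pm$. Let $\hat\Gamma$ be the pooled within-block covariance matrix of these two blocks, with divisor $2m$. Define
$$b=\hat\Gamma^{-1}(\bar V_+-\bar V_-),\qquad \hat\kappa^2(a,m)=b^T(\bar V_+-\bar V_-),$$
with $b=0$ if $\hat\Gamma$ is singular. Finally, set
$$\ell(k)=-\sum_{a<t\le k}b^T\{V_t-(\bar V_-+\bar V_+)/2\},\qquad a\le k\le a+m .$$
Neither $\hat\kappa$ nor $\ell$ depends on the choice of basis.

### 3.2 Adaptive Estimator

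Let $m_1=\lfloor n/M\rfloor$ and $m_2=\lfloor n/\sqrt{ML}\rfloor$.

**Algorithm 1.**

1. Let $\bar k$ be a value of $a\in m_1\mathbb Z$ that maximizes $\hat\kappa^2(a,m_1)$.
2. Draw $U$ uniformly from $\{0,\dots,m_2-1\}$, independently of the data. Let $a$ be the largest element of $U+m_2\mathbb Z$ not exceeding $\bar k$.
3. Using the window $(a,m_2)$, return $\hat\kappa=\hat\kappa(a,m_2)$ and
$$\hat k=\operatorname*{argmax}_k\ell(k),\qquad \tilde k=\frac{\sum_kk\,e^{\ell(k)}}{\sum_ke^{\ell(k)}}.$$

The output is arbitrary if $(a,m_2)$ is not a window. The random shift $U$ ensures that, with probability tending to one, the selected window is determined by $U$ and $k^*$ alone. The $T_{q,j}$ can be computed from elementary symmetric polynomials, so the algorithm uses $O(npL^C)$ arithmetic operations.

### 3.3 Limiting Distribution and Efficiency

**Assumption 3.1.** There are fixed constants $B$ and $K$ such that:

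1. $\Sigma$ is nonsingular, $\|\Sigma\|\le B\sigma^2$, and $E(v^TZ_1)^4\le K(v^T\Sigma v)^2$ for all $v\in\mathbb R^p$;
2. $k^*/n$ is bounded away from 0 and 1, and $n\ge L^{13}$;
3. $\mathcal I/L^8\to\infty$.

**Remark 3.1** (Discussion of assumptions). The moment condition holds for every linear transformation of independent variables with bounded kurtosis. The algorithm does not use $\sigma$, $B$ or $K$. Condition 3 is the only restriction on $\Delta$, and it excludes little. Indeed, if $\mathcal I=O(L^8)$, part 2 of Theorem 2.1 shows that no symmetric procedure can distinguish locations $o(n/L^8)$ apart in Gaussian white noise.

**Theorem 3.1.** *Suppose Assumption 3.1 holds.*

1. *For every $c>0$, $\ \limsup_nE\min(\kappa^2/\hat\kappa^2,c)\le B$.*
2. *$\hat k-k^*=O_p(\kappa^{-2})$. In particular, $P(\hat k=k^*)\to1$ if $\kappa\to\infty$.*
3. *Let $\epsilon_n\to0$ satisfy $\liminf_nP(\hat\kappa\le\epsilon_n)>0$. Conditionally on $\hat\kappa\le\epsilon_n$,*
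$$\hat\kappa^2(\hat k-k^*,\ \tilde k-k^*)\xrightarrow{D}(\xi_0,\eta_0).$$

Let $c_\alpha$ be the $1-\alpha$ quantile of $|\xi_0|$; for example, $c_{0.05}\approx11.0$. By part 3, the interval $\hat k\pm c_\alpha/\hat\kappa^2$ has asymptotic coverage $1-\alpha$ whenever $\hat\kappa$ is small, which can be checked from the data. By part 1, its length relative to $2c_\alpha/\kappa^2$ has asymptotic truncated mean at most $B$. Uncorrelated components have $B=1$, whatever their distribution.

The next theorem shows that the bound of Section 2 is attained.

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $Z_t\sim N(0,\sigma^2I_p)$. Then $\hat\kappa/\kappa\xrightarrow{P}1$. If also $\kappa^2\to\omega\in[0,\infty)$, then*
$$\kappa^2(\hat k-k^*,\ \tilde k-k^*)\xrightarrow{D}(\xi_\omega,\eta_\omega)\qquad\text{and}\qquad\lim_{c\to\infty}\lim_n\mathcal R_c(\tilde k)=E\eta_\omega^2 .$$

These results hold along arbitrary sequences of shifts. The worst case over any permutation-symmetric class of shifts satisfying Assumption 3.1 is therefore governed by the smallest value of $\mathcal I$ in the class.

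## 4 Efficiency Comparisons

In this section $\Sigma=\sigma^2I_p$ and $\tau=k^*/n$. We write $x_n\sim y_n$ if $x_n/y_n\to1$.

**Proposition 4.1.**

1. *If $\|\theta\|_\infty=O(1)$ and $0<\|\theta\|^2=o(p)$, then*
$$\mathcal I\sim\sum_{q=1}^\infty\frac{(\sum_j\theta_j^q)^2}{p\,(q-1)!}. \tag{2}$$
2. *For every $\theta$, $\ \|\theta\|^4/(p+\|\theta\|^2)\le\mathcal I\le\|\theta\|^2$. If $\theta$ has $d\ge1$ nonzero entries, then $\mathcal I\ge\|\theta\|^2-2d\log(ep/d)$.*
3. *Fix $\beta\in(0,1)$ and $r>0$. Let $\theta$ have $\lfloor p^{1-\beta}\rfloor$ entries equal to $\sqrt{2rL}$, and all others zero. Then*
$$\mathcal I\sim\begin{cases}2rL\,p^{1-2\beta+2r},& r<\beta/3,\\[3pt] \dfrac{\sqrt{\pi rL}}{\sin\{\pi(\beta-r)/(2r)\}}\;p^{1-(\beta+r)^2/(4r)},&\beta/3<r<\beta,\\[8pt] 2rL\,p^{1-\beta},& r>\beta.\end{cases}$$

### 4.1 Weak Shifts

The power of the order-$q$ test of ZWS is governed by $\gamma_{n,q}=n^{q/2}\|\Delta\|_q^q/(\sigma^q\sqrt p)$. For even $q$, the $q$th term of (2) equals
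$$\{\tau(1-\tau)\}^q\,\gamma_{n,q}^2/(q-1)!.$$
The odd terms vanish when the entries of $\Delta$ are symmetric about zero. Thus the information in the different orders adds, and by Theorem 2.1 the sum is all the information there is.

Corollary 2.6 in the arXiv version of Wang and Shao (2023) can be written as $\tau(1-\tau)\gamma_{n,2}^2(\hat\tau_U-\tau)\xrightarrow{D}\xi_0$. Their estimator therefore collects exactly the term $q=2$ of (2). For illustration, let $\theta$ have $d=o(p)$ entries equal to $\pm2$, with balanced signs and $d^2/(pL^8)\to\infty$. Then $\mathcal I\sim4\sinh(4)\,d^2/p$, which is about 6.8 times the second-order term. No single order contributes more than 40% of the total.

For their self-normalized estimator, ZWS proved $\hat\tau-\tau=o_p(\gamma_{n,2}^{-1/4+\epsilon})$. Under Assumption 3.1, Theorem 3.1 and part 2 of the proposition give
$$(\hat k-k^*)/n=O_p(1/\mathcal I)=O_p\big(\gamma_{n,2}^{-2}+\gamma_{n,2}^{-1}p^{-1/2}\big).$$

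### 4.2 Strong and Sparse Shifts

If $\|\theta\|^2/\{d\log(ep/d)\}\to\infty$, part 2 gives $\kappa\sim\|\Delta\|/\sigma$. Nothing is then lost by not knowing the shift, in agreement with Bai (2010) and Kaul et al. (2021).

In part 3 with $\beta>1/2$, the exponent of $p$ is positive exactly above the Ingster–Donoho–Jin detection boundary (Donoho and Jin, 2004). In this regime $\gamma_{n,q}\to0$ for every fixed $q$, yet Algorithm 1 locates the change efficiently. The exponents agree with those known for sparse classification (Ingster et al., 2009; Donoho and Jin, 2009) and for dating (Reale et al., 2026). Our theorems add the logarithmic factors, the constants and the limiting distribution.

## 5 Conclusion

We have shown that locating a high-dimensional mean change in Gaussian white noise is asymptotically as hard as locating a univariate change of size $\{\mathcal I(\theta)/N\}^{1/2}$. One estimator, built from U-statistics of many orders, attains this bound for all shifts above a polylogarithmic information level. Its rate and confidence interval extend to dependent components with four moments.

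Optimality is claimed only for Gaussian white noise. A particular correlation structure or noise density may allow greater accuracy. The upper bounds concern limiting distributions and truncated risks, so they do not address the large-deviation exponents of Reale et al. (2026). The powers of $\log p$, and the choices of $M$ and $\bar q$, were made to keep the proofs short and have not been tuned for finite samples. Extensions to serial dependence and to multiple change points remain open.

---

# Supplement

## 6 Technical Appendix

### 6.1 Proofs for Section 2

Throughout this subsection $p\ge8$, so $L\ge2$, and all constants are universal. Define
$$F(s)=\mathcal I(\sqrt s\,\theta)/s=p\,E\big[\{E(\Theta\mid\sqrt s\,\Theta+g)\}^2\big].$$
The first lemma shows that discarding a fraction $o(1/L)$ of the sample has a negligible effect on the information, whatever $\theta$ is.

**Lemma 6.1.** *Let $v(y)=\operatorname{var}(\Theta\mid Y=y)$. For every $\theta\in\mathbb R^p$:*

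*(a) $pEv(Y)^2\le CL(\mathcal I+1)$;*

*(b) $\|\theta\|_\infty\le\sqrt{\mathcal I}+6\sqrt L$;*

*(c) $F$ is nondecreasing, and $F(s')+1\le e^{CL(s'-s)}\{F(s)+1\}$ for $1/2\le s\le s'\le2$.*

*Proof.* Write $\psi=\psi_\theta$. Since $\Theta-\psi(Y)=E(g\mid Y)-g$,
$$\{E|\Theta-\psi(Y)|^r\}^{1/r}\le2\sqrt r,\qquad r\ge2. \tag{3}$$

(a) Let $f$ be the density of $Y$. Differentiation gives $\psi'=v$ and
$$(vf)'(y)=p^{-1}\sum_j\{\theta_j-\psi(y)\}^2(\theta_j-y)\phi(y-\theta_j).$$
The functions $\psi$ and $v$ are bounded, so integration by parts yields
$$Ev(Y)^2=\int\psi'vf=E\big[\psi(Y)\{\Theta-\psi(Y)\}^2g\big].$$
The part of this expectation on $|g|\le\sqrt{8L}$ is at most
$$\sqrt{8L}\,E\{|\psi|v\}\le4L\,E\psi^2+\tfrac12Ev^2.$$
The complementary event has probability at most $p^{-4}$. By Hölder's inequality and (3), it contributes at most $C(E\psi^2)^{1/2}/p$. Hence $pEv^2\le8L\mathcal I+C(\mathcal I/p)^{1/2}$.

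(b) For each $j$,
$$|\theta_j|\le E|\psi(\theta_j+g)|+E|\theta_j-\psi(\theta_j+g)|\le\sqrt{\mathcal I}+\{pE|\Theta-\psi(Y)|^L\}^{1/L}.$$
By (3), the last term is at most $2e\sqrt L$.

(c) The derivative of the minimum mean square error with respect to the signal-to-noise ratio is minus the mean squared posterior variance (Guo et al., 2011). Thus
$$F'(s)=pE\{\operatorname{var}(\Theta\mid\sqrt s\,\Theta+g)^2\}\ge0.$$
Part (a), applied to $\sqrt s\,\theta$, bounds this by $CL\{sF(s)+1\}/s^2$. Gronwall's inequality finishes the proof. ∎

Let $\pi$ be a uniform permutation and $\mathbf Y_s=s\theta^\pi+\mathbf W_s$, where $\mathbf W$ is an independent $p$-dimensional Brownian motion. Define
$$\hat\theta_s=E(\theta^\pi\mid\mathbf Y_s),\qquad \bar F(s)=E\|\hat\theta_s\|^2,\qquad w_s=\big(E(\theta_j^\pi\mid\mathbf Y_{s,j})\big)_{j\le p}.$$
Since $\mathbf Y_s$ is sufficient for the path up to time $s$, the process $\hat\theta_s$ is a martingale and $\bar F$ is nondecreasing. Also $E\,w_s^T\theta^\pi=E\|w_s\|^2=F(s)$. Therefore
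$$E\|\hat\theta_{s'}-w_s\|^2=\bar F(s')-F(s),\qquad s'\ge s. \tag{4}$$
We write MI for mutual information. The I-MMSE formula of Guo et al. (2005) states that
$$\mathrm{MI}(\theta^\pi;\mathbf Y_s)=\frac12\int_0^sE\|\theta^\pi-\hat\theta_x\|^2dx=\frac12\int_0^s\{\|\theta\|^2-\bar F(x)\}\,dx. \tag{5}$$

**Lemma 6.2.** *For $0<\epsilon\le1/L$,*
$$\bar F(1+\epsilon)\le\mathcal I+C\epsilon L(\mathcal I+1)+CL(\sqrt{\mathcal I}+\sqrt L)/\epsilon.$$

*Proof.* Let $J(s)$ be the KL divergence of the law of $\mathbf Y_s$ from the product of its marginals. The components are independent given $\pi$, so
$$J(s)=\sum_j\mathrm{MI}(\theta_j^\pi;\mathbf Y_{s,j})-\mathrm{MI}(\theta^\pi;\mathbf Y_s).$$
Applying (5) to the vector and to each component gives
$$J(s)=\frac12\int_0^s\{\bar F(x)-F(x)\}\,dx. \tag{6}$$
The integrand is nonnegative by (4).

We next bound $J$. Put $\phi_j(y)=\phi(y-\sqrt s\,\theta_j)$, $f_S=|S|^{-1}\sum_{j\in S}\phi_j$ and $f=f_{\{1,\dots,p\}}$. Let $S_i$ be a uniform subset of size $i$. The chain rule and data processing give
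$$J(s)\le\sum_{j=1}^p\mathrm{MI}\big(\mathbf Y_{s,j};\pi(1),\dots,\pi(j-1)\big)=\sum_{i=1}^pE\,\mathrm{KL}(f_{S_i}\|f)\le\sum_{i=1}^p\int\frac{\operatorname{var}f_{S_i}(y)}{f(y)}\,dy,$$
where the last step uses $\mathrm{KL}\le\chi^2$. For sampling without replacement,
$$\operatorname{var}f_{S_i}\le(ip)^{-1}\sum_j\phi_j^2\le i^{-1}f\max_j\phi_j.$$
Moreover $\int\max_j\phi_j\le1+\sqrt s\,\|\theta\|_\infty$. By Lemma 6.1(b), $J(2)\le CL(\sqrt{\mathcal I}+\sqrt L)$.

Monotonicity and (6) now give
$$\epsilon\bar F(1+\epsilon)\le\int_{1+\epsilon}^{1+2\epsilon}\bar F(x)\,dx\le\epsilon F(1+2\epsilon)+2J(2).$$
The result follows from Lemma 6.1(c) and $F(1)=\mathcal I$. ∎

**Proof of Theorem 2.1.** Take $\sigma=1$. Let $\mathcal T=(k^*-H,k^*+H]$ and $c_t(k)=\mathbf 1(t>k)-(1-k^*/n)$. Under $\mathbb P_k$,
$$X_t=c_t(k)\theta^\pi/\sqrt N+Z_t.$$
For $t\notin\mathcal T$, the coefficient $c_t(k)$ does not depend on $k$. Put
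$$s=N^{-1}\sum_{t\notin\mathcal T}c_t(k)^2,\qquad s'=N^{-1}\sum_{t=1}^nc_t(k)^2.$$
Since $\sum_tc_t(k^*)^2=N$ and $|c_t|\le1$, we have $1-2H/N\le s\le1$ and $0\le s'-s\le2H/N$. The sums of $c_t(k)X_t/\sqrt N$ over $t\notin\mathcal T$ and over all $t$ are sufficient for $\theta^\pi$ in the respective samples. Jointly with $\theta^\pi$ they are distributed as $(\mathbf Y_s,\mathbf Y_{s'})$, and we identify them with this pair.

Let $u\in\mathbb R^p$ be a function of $\mathbf Y_s$. Define $\mathbb P_k^u$ by keeping the law of the data outside $\mathcal T$ and, given these data, drawing independent $X_t\sim N(c_t(k)u/\sqrt N,I_p)$ for $t\in\mathcal T$. Inserting the conditional density given $\theta^\pi$ into the likelihood ratio, and then using (5), we obtain
$$\begin{aligned}\mathrm{KL}(\mathbb P_k\|\mathbb P_k^u)&=\frac{s'-s}2E\|\theta^\pi-u\|^2-\{\mathrm{MI}(\theta^\pi;\mathbf Y_{s'})-\mathrm{MI}(\theta^\pi;\mathbf Y_s)\}\\&=\frac12\int_s^{s'}E\|\hat\theta_x-u\|^2dx\ \le\ \frac HN\,E\|\hat\theta_{s'}-u\|^2.\end{aligned}\tag{7}$$

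*Part 2.* The bound is trivial unless $2H/N\le1/L$. In that case take $u=0$, so that $\mathbb P_k^u$ does not depend on $k$. Lemma 6.2 with $\epsilon=1/L$ gives $\bar F(s')\le C(\mathcal I+L^4)$. The claim follows from (7), Pinsker's inequality and the triangle inequality.

*Part 1.* The bound is trivial unless $H\kappa^2\le L$. In that case $2H/N\le2L^{-7}\le L^{-2}$. Take $u=\sqrt{\mathcal I}\,z$, where $z=w_s/\|w_s\|$, or a fixed unit vector if $w_s=0$. Lemma 6.1(c), and Lemma 6.2 with $\epsilon=L^{-2}$, give
$$(1-C/L)\mathcal I\le F(s)\le\mathcal I,\qquad\bar F(1+L^{-2})\le(1+C/L)\mathcal I. \tag{8}$$
By (4), $E\|\hat\theta_{s'}-w_s\|^2\le C\mathcal I/L$.

It remains to compare $w_s$ with $u$. The norm $\|w_s\|$ is a symmetric function of $\mathbf Y_s$, so its conditional law given $\pi$ does not depend on $\pi$. Its gradient has norm at most $\max_jv_j$, where $v_j=\operatorname{var}(\theta_j^\pi\mid\mathbf Y_{s,j})$. The Gaussian Poincaré inequality, and (3) applied to $\sqrt s\,\theta$, give
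$$\operatorname{var}\|w_s\|\le E\max_jv_j^2\le(pEv_1^L)^{2/L}\le CL^2.$$
Any nonnegative variable $R$ satisfies $E\{R-(ER^2)^{1/2}\}^2\le2\operatorname{var}R$. Hence
$$E\|w_s-u\|^2=E(\|w_s\|-\sqrt{\mathcal I})^2\le4\operatorname{var}\|w_s\|+2\{\mathcal I-F(s)\}\le C\mathcal I/L.$$
By (7), $\mathrm{KL}(\mathbb P_k\|\mathbb P_k^u)\le CH\kappa^2/L$.

Finally we construct $\mathcal K$. Given $(y_t)_{t\in\mathcal T}$, simulate the data outside $\mathcal T$, compute $z$, and set
$$X_t=\{y_t-\kappa(1-k^*/n)\}z+(I_p-zz^T)\mathbf g_t,\qquad t\in\mathcal T,$$
with independent $\mathbf g_t\sim N(0,I_p)$. This does not involve $k$, and $\mathcal K\mathbb Q_k=\mathbb P_k^u$. Pinsker's inequality completes the proof. ∎

**Proof of Theorem 2.2.** Take $c>\omega$ and $H=\lfloor c/\kappa^2\rfloor$. Project $\check k$ on $[k^*-H,k^*+H]$. The scaled squared error of the projected estimator is at most the truncated loss of $\check k$, and it is bounded by $4c^2$. By Theorem 2.1, $\mathcal R_c(\check k)+o(1)$ is therefore at least the Bayes risk for the loss $\kappa^4(\cdot-k)^2$ in the experiment $(\mathbb Q_k)$ with the uniform prior.

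Under $\mathbb Q_k$, the process $i\mapsto d\mathbb Q_{k+i}/d\mathbb Q_k$ has the law of $i\mapsto\Lambda(\kappa^2i)$. The scaled error of the posterior mean is thus distributed as $\sum u\Lambda(u)/\sum\Lambda(u)$, with sums over $u\in\kappa^2\mathbb Z\cap[-x_1,x_2]$. Here $x_1$ and $x_2$ are $\kappa^2$ times the distances from $k$ to the two endpoints.

The path of $W$ is continuous and $W(u)=o(|u|)$. The ratio therefore tends to $\eta_\omega$ almost surely as $\kappa^2\to\omega$ and $x_1,x_2\to\infty$ jointly. Fix $v<E\eta_\omega^2$. By Fatou's lemma there is $x_0$ such that the second moment of the ratio exceeds $v$ whenever $x_1,x_2\ge x_0$ and $n$ is large. The prior mass of the corresponding $k$ tends to one as $n\to\infty$ and then $c\to\infty$. ∎

### 6.2 Proofs for Section 3

Assumption 3.1 is in force, and $m\in\{m_1,m_2\}$. We use the following consequences of the definitions:
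$$L=o(M),\quad \bar q=o(m_1),\quad m_1=o(m_2),\quad \frac{m_2}n=o(L^{-1}),\quad \frac{MD^2}{m}\to0,\quad\frac{MD}{m}=o(\kappa^2). \tag{9}$$
The last two hold because $D=o(M^5)$, $M^{12}=o(n)$ and $M^7=o(\mathcal I)$.

**Lemma 6.3.** *For all large $p$ the following holds. If $\vartheta$ has at most $p$ entries, all in $[-M,M]$, there is a polynomial $\tilde\psi$ of degree at most $\bar q$ with*
$$\sum_jE\{(\tilde\psi-\psi_\vartheta)(\vartheta_j+g)\}^2\le1.$$

*Proof.* Write $\psi_\vartheta(z)=\sum_j\vartheta_je^{\vartheta_jz-\vartheta_j^2/2}/\sum_je^{\vartheta_jz-\vartheta_j^2/2}$. On the strip $|\operatorname{Im}z|\le1/M$, each term of the denominator has argument in $[-1,1]$. So $\psi_\vartheta$ is analytic there and bounded by $M/\cos1\le2M$.

Let $R=6M^2$ and $\rho=1+1/(MR)$. The Bernstein ellipse of $[-R,R]$ with parameter $\rho$ lies in the strip. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), an analytic function bounded by $2M$ on this ellipse has a polynomial approximation $\tilde\psi$ of degree $\bar q$ with
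$$\sup_{[-R,R]}|\tilde\psi-\psi_\vartheta|\le\frac{4M\rho^{-\bar q}}{\rho-1}\le24M^4e^{-M/12}=o(1/p).$$
For $|y|>R$, Chebyshev's growth bound for polynomials and the inequality $\log(2x)\le x^2$ give
$$|\tilde\psi(y)|\le(M+1)(2|y|/R)^{\bar q}\le(M+1)e^{y^2/36}.$$
In the same range $|\psi_\vartheta(y)|\le M$ and $\phi(y-\vartheta_j)\le e^{-y^2/8}$. This range therefore contributes at most $CM^2e^{-R^2/16}=o(1/p)$ to each expectation. ∎

We say that a window *covers* $k^*$ if $a\le k^*\le a+m$. Define
$$\kappa_{\mathcal V}^2=\max_{0\ne v\in\mathcal V}\frac{(v^T\Delta)^2}{v^T\Sigma v}.$$
The next lemma is the main step. It shows that the space spanned by the U-statistics retains the Gaussian information.

**Lemma 6.4.** *For every deterministic sequence of covering windows and every $c>0$,*
$$\limsup_nE\min(\kappa^2/\kappa_{\mathcal V}^2,c)\le B.$$
*In particular, $\kappa^2/\kappa_{\mathcal V}^2=O_p(1)$.*

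*Proof.* Let $n_\pm=|I_3^\pm|$, and define
$$\frac1{N'}=\frac1{n_--\bar q}+\frac1{n_+-\bar q},\qquad\vartheta=\frac{\sqrt{N'}\Delta}{\sigma}.$$
By (9), $N'/N=1-o(1/L)$. Lemma 6.1(c) then gives $\mathcal I(\vartheta)\sim\mathcal I(\theta)$.

*Moments of the U-statistics.* Let $T^Z_{q,j}$ be $T_{q,j}$ computed from the noise. Expanding the product in the definition gives
$$T_{q,j}=\sum_{r=0}^q\binom qr\Delta_j^{q-r}T^Z_{r,j}.$$
Products of noise variables over different sets of times are orthogonal. Hence $E(T^Z_{r,j}T^Z_{r',l})=\mathbf 1(r=r')\,u_r\Sigma_{jl}^r$, where
$$u_r=\sum_{i=0}^r\frac{\binom ri^2}{\binom{n_-}i\binom{n_+}{r-i}}\le r!\sum_{i=0}^r\frac{\binom ri}{(n_--\bar q)^i(n_+-\bar q)^{r-i}}=\frac{r!}{N'^r}.$$
Let $\psi_1,\dots,\psi_p$ be polynomials of degree at most $\bar q$, and write $h_j(x)=E\psi_j(x+g)=\sum_qh_{jq}x^q$. Put
$$w_j=\sum_qh_{jq}\Big(\frac{\sqrt{N'}}\sigma\Big)^qT_{q,j}=\sum_r\frac{h_j^{(r)}(\vartheta_j)}{r!}\Big(\frac{\sqrt{N'}}\sigma\Big)^rT^Z_{r,j}.$$
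The Hermite expansion gives $E\psi_j(x+g)^2=\sum_rh_j^{(r)}(x)^2/r!$. The matrix $\Sigma/\sigma^2$ is positive definite with diagonal entries at most one. By Schur's inequality for Hadamard products, each of its entrywise powers of order $r\ge1$ has spectral norm at most $B$. Consequently,
$$Ew_j=E\psi_j(\vartheta_j+g),\qquad Ew_j^2\le E\psi_j(\vartheta_j+g)^2,\qquad\operatorname{var}(\vartheta^Tw)\le B\sum_j\vartheta_j^2\operatorname{var}\psi_j(\vartheta_j+g). \tag{10}$$

*Large components.* By Chebyshev's inequality, each batch mean in Step 1 is within $C\sigma\sqrt{L/m}$ of $\Delta_j$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $p^{-2}$. Put $\check\vartheta=\sqrt{N'}\check\Delta/\sigma$. For large $p$, with probability at least $1-1/p$,
$$\|\check\vartheta-\vartheta\|_\infty\le C\sqrt{ML}\le M/4.$$
We condition on data in $I_2^\pm$ for which this holds. These data are independent of the $T_{q,j}$.

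Let $d$ be the number of components with $|\check\vartheta_j|>3M/4$. Each of them has $|\vartheta_j|>M/2$. Let $S$ be the smallest union of leading groups $G_0,G_1,\dots$ that contains them, with $S=\emptyset$ if $d=0$. Then
$$|S|\le2d\le8\|\vartheta_S\|^2/M^2,\qquad|\vartheta_j|\le M\ \text{ for }j\notin S.$$
Let $\mathcal I_0=\mathcal I(\vartheta_{S^c})$, taken as zero if $S^c$ is empty, and let $\mathcal E=\|\vartheta_S\|^2+\mathcal I_0$. Each summand in the first expression in (1) is at most the square of the corresponding entry. Therefore $\mathcal E\ge\mathcal I(\vartheta)$.

*Choice of direction.* Take $\psi_j(y)=y$ for $j\in S$. For $j\notin S$, take the polynomial given by Lemma 6.3 for $\vartheta_{S^c}$. Since $S$ is a union of groups, $w\in\mathcal V$. The definition of the posterior mean gives
$$\sum_{j\notin S}\vartheta_jE\tilde\psi(\vartheta_j+g)=\sum_{j\notin S}E(\psi_{\vartheta_{S^c}}\tilde\psi)(\vartheta_j+g).$$
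By (10), Lemma 6.3 and the Cauchy–Schwarz inequality,
$$|E\,\vartheta^Tw-\mathcal E|\le\sqrt{\mathcal I_0},$$
$$E\|w\|^2\le\|\vartheta_S\|^2+|S|+(\sqrt{\mathcal I_0}+1)^2=\{1+o(1)\}\mathcal E,$$
$$\operatorname{var}(\vartheta^Tw)\le B\{\|\vartheta_S\|^2+M^2(\sqrt{\mathcal I_0}+1)^2\}=o(\mathcal E^2).$$
These bounds are uniform in the conditioning data. Thus $\vartheta^Tw/\mathcal E\to1$ in probability. We also have $\kappa_{\mathcal V}^2\ge(\vartheta^Tw)^2/(BN'\|w\|^2)$ and $\kappa^2\le\{1+o(1)\}\mathcal E/N'$. It follows that
$$\kappa^2/\kappa_{\mathcal V}^2\le\{B+o_p(1)\}\,\|w\|^2/\mathcal E.$$
The last factor has mean at most $1+o(1)$, which proves the first claim. Markov's inequality gives the second. ∎

For any window, choose the basis so that $A^T\Sigma A=I$, and put $\delta=A^T\Delta$ and $\varepsilon_t=A^TZ_t$. Then $\|\delta\|=\kappa_{\mathcal V}$. Let $\bar\varepsilon_\pm$ be the mean of $\varepsilon_t$ on $I_1^\pm$.

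**Lemma 6.5.** *For every deterministic sequence of covering windows,*
$$\|\bar\varepsilon_\pm\|=o_p(\kappa_{\mathcal V}),\qquad\|b-\delta\|=o_p(\kappa_{\mathcal V}),\qquad\hat\kappa/\kappa_{\mathcal V}\xrightarrow{P}1.$$
*Moreover, $P(|\bar k-k^*|\le2m_1)\to1$.*

*Proof.* Given the data in $I_2^\pm\cup I_3^\pm$, the remaining $\varepsilon_t$ are i.i.d. with identity covariance and $E\|\varepsilon_t\|^4\le KD^2$. Suppose the mean is constant on each of $I_1^-$ and $I_1^+$. Then
$$\hat\Gamma=\frac1{2m}\sum_{t\in I_1^-\cup I_1^+}\varepsilon_t\varepsilon_t^T-\frac12(\bar\varepsilon_-\bar\varepsilon_-^T+\bar\varepsilon_+\bar\varepsilon_+^T).$$
The first term differs from $I$ by a matrix with mean squared Frobenius norm at most $KD^2/(2m)$. Hence, for $0<x\le1$,
$$E\|\bar\varepsilon_\pm\|^2\le D/m,\qquad P(\|\hat\Gamma-I\|>x)\le CD^2/(mx^2). \tag{11}$$
For a covering window, $\bar V_+-\bar V_-=\delta+\bar\varepsilon_+-\bar\varepsilon_-$. The first three claims now follow from (9), (11) and Lemma 6.4.

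Next consider the $O(M)$ windows in step 1 of Algorithm 1 with $|a-k^*|>2m_1$. For each of them, $I_1^-$ and $I_1^+$ have the same constant mean. By (9), (11) and a union bound, all of them satisfy $\|\hat\Gamma-I\|\le1/2$ with probability tending to one. On this event each has $\hat\kappa^2\le2\|\bar\varepsilon_+-\bar\varepsilon_-\|^2$. The largest of these values is therefore $O_p(MD/m_1)=o_p(\kappa^2)$.

On the other hand, the window with $a=m_1\lfloor k^*/m_1\rfloor$ covers $k^*$ and has $\kappa^2/\hat\kappa^2=O_p(1)$. So with probability tending to one, none of the former windows is the maximizer. ∎

**Proof of Theorem 3.1.** Let $a^*$ be the largest element of $U+m_2\mathbb Z$ not exceeding $k^*$. Then $k^*-a^*$ is uniform on $\{0,\dots,m_2-1\}$. Since $m_1=o(m_2)$, with probability tending to one,
$$2m_1<k^*-a^*<m_2-2m_1. \tag{12}$$
Together with Lemma 6.5, this shows that the algorithm selects $a^*$ with probability tending to one. We may therefore analyze the window $(a^*,m_2)$, which covers $k^*$ and is independent of the data. Lemmas 6.4 and 6.5 hold along all sequences of covering windows, hence uniformly over such windows, and so they apply to this one. Part 1 follows.

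Condition on $U$ and on all data outside the core. For $t\in I_0$,
$$b^T\{V_t-(\bar V_-+\bar V_+)/2\}=b^T\varepsilon_t+b^T\delta\,\{\mathbf 1(t>k^*)-1/2\}-b^T(\bar\varepsilon_-+\bar\varepsilon_+)/2 .$$
Thus $\ell(k^*+i)-\ell(k^*)$, for $i\ge0$ and for $i\le0$, forms two independent random walks. By Lemma 6.5, their steps have

- mean $-\kappa_{\mathcal V}^2\{1/2+o_p(1)\}$;
- variance $\kappa_{\mathcal V}^2\{1+o_p(1)\}$;
- fourth central moment at most $K\kappa_{\mathcal V}^4\{1+o_p(1)\}$.

By (9), (12) and Lemma 6.4, the length of each walk times $\kappa_{\mathcal V}^2$ tends to infinity in probability. After discarding conditioning values of vanishing probability, we may take all these limits to be uniform.

Let $S_i$ denote either walk after centering, and let $i_0=\lceil x/\kappa_{\mathcal V}^2\rceil$. The Hájek–Rényi inequality gives
$$P\Big(\max_{i\ge i_0}\frac{|S_i|}i\ge\frac{\kappa_{\mathcal V}^2}8\Big)\le\frac C{\kappa_{\mathcal V}^2i_0}\le\frac Cx .$$
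So with conditional probability at least $1-C/x$,
$$\ell(k^*+i)-\ell(k^*)\le-\kappa_{\mathcal V}^2|i|/4\qquad\text{whenever }\kappa_{\mathcal V}^2|i|\ge x. \tag{13}$$
Hence $\kappa_{\mathcal V}^2(\hat k-k^*)=O_p(1)$. Lemma 6.4 gives part 2.

For part 3, note that $\hat\kappa$ is determined by the conditioning variables. On $\hat\kappa\le\epsilon_n$ we have $\kappa_{\mathcal V}\to0$ uniformly. The fourth central moments of $O(\kappa_{\mathcal V}^{-2})$ steps sum to $O(\kappa_{\mathcal V}^2)$. The functional central limit theorem for triangular arrays therefore gives
$$\ell(k^*+\lfloor u/\kappa_{\mathcal V}^2\rfloor)-\ell(k^*)\leadsto W(u)-|u|/2$$
on compact sets. The limit has a unique maximizer almost surely. On the event (13), the maximizer of $\ell$ satisfies $\kappa_{\mathcal V}^2|\hat k-k^*|<x$, and
$$\kappa_{\mathcal V}^2\sum_{\kappa_{\mathcal V}^2|i|\ge x}(1+\kappa_{\mathcal V}^2|i|)\,e^{\ell(k^*+i)-\ell(k^*)}\le Ce^{-x/8}.$$
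Apply the continuous mapping theorem on $[-x,x]$ and let $x\to\infty$. This gives $\kappa_{\mathcal V}^2(\hat k-k^*,\tilde k-k^*)\xrightarrow{D}(\xi_0,\eta_0)$. Finally, $\hat\kappa/\kappa_{\mathcal V}\to1$ in probability. ∎

**Proof of Theorem 3.2.** Take $\sigma=1$ and use the window $(a^*,m_2)$. Here $\kappa_{\mathcal V}=\|\Pi\Delta\|$, where $\Pi$ is the orthogonal projection on $\mathcal V$. The space $\mathcal V$ is unchanged by translations of the data. It is also equivariant under permutations of the components, since ties in Step 1 have probability zero. We may therefore compute the law of $\kappa_{\mathcal V}$ under $\mathbb P_{k^*}$, with $\Delta^\pi$ in place of $\Delta$.

Under this law, $\hat\theta_1$ is the posterior mean of $\theta^\pi$ given the data and $U$, and $\Pi$ is a function of these variables. Hence
$$N\,E\kappa_{\mathcal V}^2=E\|\Pi\hat\theta_1\|^2+E\|\Pi(\theta^\pi-\hat\theta_1)\|^2.$$
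The first term is at most $\bar F(1)$. The second can only increase if $\hat\theta_1$ is replaced by another estimator. Use $\sqrt N$ times the difference of the sample means on $I_1^+$ and $I_1^-$. Its error is independent of $\Pi$ and has covariance $(2N/m_2)I_p$. The second term is therefore at most $2ND/m_2$.

Put $R=\kappa_{\mathcal V}^2/\kappa^2$. By (8) and (9), $\limsup ER\le1$. By Lemma 6.4 with $B=1$, $\limsup E\min(1/R,3)\le1$. The function $x+\min(1/x,3)-2$ is nonnegative on $[0,\infty)$ and is bounded away from zero outside any neighborhood of 1. Thus $R\to1$ in probability, and $\hat\kappa/\kappa\to1$ in probability by Lemma 6.5.

For $\omega=0$, the limiting distribution follows from part 3 of Theorem 3.1. For $\omega>0$, the steps of the two walks are conditionally Gaussian, with means tending to $-\omega/2$ and variances tending to $\omega$. Their finite-dimensional limits, together with (13), give the limit $(\xi_\omega,\eta_\omega)$.

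Finally, consider any sequence $(\mu,\pi,k)$ in the supremum defining $\mathcal R_c$. Replacing $k^*$ by $k$ multiplies $N$ by $1+O(1/\mathcal I)$. By Lemma 6.1(c), this sequence satisfies Assumption 3.1 and has effective jump size $\kappa\{1+o(1)\}$. The limiting distribution applies to it, so
$$\mathcal R_c(\tilde k)\to E\min(\eta_\omega^2,4c^2).$$
Letting $c\to\infty$ completes the proof. ∎

### 6.3 Proof of Proposition 4.1

*Part 1.* Let $\nu_q=p^{-1}\sum_j\theta_j^q$ and
$$\lambda(y)=p^{-1}\sum_je^{\theta_jy-\theta_j^2/2}=\sum_{q\ge0}\nu_qH_q(y)/q!,$$
where $H_q$ are the monic Hermite polynomials. Then $\psi_\theta=\lambda'/\lambda$ and $\mathcal I/p=\int(\lambda'^2/\lambda)\phi$. Orthogonality gives
$$V:=\int\lambda'^2\phi=\sum_{q\ge1}\frac{\nu_q^2}{(q-1)!}\ge\nu_1^2+\nu_2^2.$$
Since $\theta$ is bounded,
$$|\lambda'(y)-\nu_1|\le C\nu_2e^{C|y|},\qquad|\lambda(y)-1|\le C\sqrt{\nu_2}\,e^{C|y|},\qquad1/\lambda(y)\le Ce^{C|y|}.$$
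It follows that $|\mathcal I/p-V|\le C\sqrt{\nu_2}\,V=o(V)$.

*Part 2.* The upper bound is immediate from (1). The first lower bound follows by restricting (1) to rules $\psi(y)=cy$. For the second, use soft thresholding at level $x=\sqrt{2\log(p/d)}$. Its risk is at most $e^{-x^2/2}$ at a zero mean and at most $1+x^2$ at any mean. The total risk is at most $2d\log(ep/d)$.

*Part 3.* Put $d=\lfloor p^{1-\beta}\rfloor$, $a=\sqrt{2rL}$ and $x=\{\log(p/d-1)-a^2/2\}/a$. Then
$$\mathcal I=pE\{\Theta\psi_\theta(Y)\}=da^2\,E\big[\{1+e^{-a(g-x)}\}^{-1}\big],\qquad \frac xa\to\nu:=\frac{\beta-r}{2r}.$$
If $r>\beta$, then $x\to-\infty$ and the last expectation tends to one.

If $r<\beta/3$, then $\nu>1$. Exponential tilting shows that the expectation equals
$$e^{a^2/2-ax}\,E\big[\{1+e^{a(g+a-x)}\}^{-1}\big]\sim e^{a^2}d/p.$$

If $\beta/3<r<\beta$, then $0<\nu<1$. Substitute $z=a(g-x)$. By dominated convergence, the expectation is asymptotic to
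$$\frac{\phi(x)}a\int_{-\infty}^\infty\frac{e^{-\nu z}}{1+e^{-z}}\,dz=\frac{\pi\,\phi(x)}{a\sin(\pi\nu)}.$$
Since $x^2/2=(\beta-r)^2L/(4r)+o(1)$, the three stated formulas follow. ∎
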